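\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\epsilon}

\title{\bf Sharp Nearest-Neighbour Ranks for Exact SSE Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph on \(n\) observations covers a \(K\)-means optimum if each cluster of that optimum induces a connected subgraph. Raykov and Little (2026) proved that \(O(\log n)\) nearest neighbours give coverage when the density is supported on a ball and bounded there above and away from zero. They left open the sharpness of this rate and its validity for untruncated Gaussian mixtures. We show that order \(\log n\) is necessary in every dimension \(d\ge2\), even when a minimum spanning tree is added, and that a power of \(\log n\) suffices for every Gaussian mixture and every \(K\). For a unique population optimum satisfying a transversality condition, the least covering rank is \((\log n)^{\max\{1,\gamma\}+o(1)}\), where \(\gamma\) solves an explicit finite-dimensional problem. For two clusters with common covariance \(\Sigma\) and unit boundary normal \(\nu\), we obtain \(\gamma=(d-2)(\|\Sigma\nu\|/\nu^{\mathsf T}\Sigma\nu-1)\). When the fitted cells are nondegenerate, the logarithmic rate extends to planar mixtures and to mixtures whose covariance condition numbers lie below a sharp threshold. In every dimension \(d\ge3\), there are two-component mixtures for which it fails by an arbitrarily large power of \(\log n\).
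\end{abstract}

\noindent{\it Keywords:} Connected partitions; Gaussian mixtures; \(K\)-means; Nearest-neighbour graphs

\section{Introduction}
\label{sec:intro}

Minimizing the within-cluster sum of squared errors (SSE) over partitions into \(K\) blocks is NP-hard already in the plane \citep{mahajan}. For fixed \(K\) and dimension \(d\), Voronoi partitions can be enumerated in time \(n^{O(Kd)}\) \citep{inaba}, and \citet{bai} examine how far that exponent can be reduced. Another way to shorten the search is to admit only clusters that are connected in a sparse graph built from the data. The restricted problem has the original optimal value precisely when some optimal partition survives, in which case the graph is said to cover an optimum.

\citet{raykov} call such a graph a scaffold and give an exact dynamic program for the restricted problem. Their main probabilistic result (Theorem~2 and Corollary~1 there) shows that the \(q\)-nearest-neighbour graph covers an optimum with high probability for some \(q=O(\log n)\), if the density is supported on a ball and bounded there above and away from zero. They point out three limitations. The rate is only an upper bound, its constant involves global density bounds, and the argument does not reach untruncated Gaussian mixtures. They also suggest that the minimum spanning tree (MST) included in their scaffolds might improve the guarantee.

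Logarithmic ranks are familiar from the connectivity of the whole neighbour graph on a uniform sample \citep{xue,bbsw05,bbsw09}, and from the recovery of high-density clusters \citep{maier,kpotufe,chaudhuri}. Connectivity lower bounds do not apply here, because a scaffold containing the MST is always connected. Results on high-density clusters leave out the sparse tails, whereas an SSE block must include its most remote members. \citet{penrose} and \citet{hsing} determine the longest MST and nearest-neighbour edges in Gaussian samples, and \citet{penroseyang} express the connectivity radius in a fixed polytope as a maximum over its faces. Our problem combines Gaussian tails with polyhedral faces. In addition, the faces are fitted to the sample, and observations beyond them compete for places in the neighbour lists.

Section~\ref{sec:bounded} shows that order \(\log n\) is necessary despite the MST. For continuous densities on a ball, it also removes the density ratio from the upper bound. Section~\ref{sec:gauss} treats untruncated Gaussian mixtures. A polylogarithmic rank always suffices, and our main result, Theorem~\ref{thm:main}, identifies the exponent under a transversality condition. The exponent can exceed one. At a remote point near a cell boundary, an anisotropic density may increase fastest in a direction that leaves the cell, so that very many observations from other blocks are closer than any from the same block.

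The main difficulty is the dependence of the fitted cells on the sample. A bound that is uniform over nearby cells would give the wrong exponent, since some nearby boundary passes through a more extreme observation than the fitted one does. We instead compare the optima obtained by placing one observation at two different positions. This comparison needs no convergence rate for the fitted centres.

\section{Clustering objective and covering ranks}
\label{sec:setting}

Fix \(d\ge2\) and \(K\ge2\). Let \(x_1,\ldots,x_n\) be independent draws from a distribution \(P\) on \(\Rd\) with density \(f\) and finite second moment. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as \(n\to\infty\). We write \(B(z,r)\) for a closed ball, \(v_d\) for the volume of the unit ball, and \(N(S)\) for the number of observations in \(S\).

Let \(\mathcal M_K\) be the set of partitions into \(K\) nonempty blocks that minimize the sum of squared distances to the block means. The vector \(\hat c=(\hat c_1,\ldots,\hat c_K)\) of block means of a member of \(\mathcal M_K\) is a \emph{fitted configuration}. It minimizes the first of the two risks
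\[
\mathcal Q_n(c)=n^{-1}\sum_i\min_k\|x_i-c_k\|^2,\qquad
\mathcal Q_P(c)=\int\min_k\|x-c_k\|^2\,dP(x).
\]
Let \(\mathfrak C\) be the set of minimizers of \(\mathcal Q_P\), including all relabellings. The distance between two configurations is \(\max_k\|c_k-c_k'\|\). Define slacks and closed cells by
\begin{align}
\sigma_{kl}(x;c)&=\|x-c_l\|^2-\|x-c_k\|^2
=2\ip{c_k-c_l}{x}+\|c_l\|^2-\|c_k\|^2,\label{eq:slack}\\
C_k(c)&=\{x:\sigma_{kl}(x;c)\ge0\text{ for all }l\}.\notag
\end{align}

An observation \(y\) is a \(q\)-neighbour of \(x\) if fewer than \(q\) observations other than \(x\) are strictly closer to \(x\). The graph \(Q_q\) joins two observations when either is a \(q\)-neighbour of the other; noninteger ranks are rounded down. With \(T\) the Euclidean MST, put \(H_q=Q_q\cup T\). As in \citet{raykov}, a partition is \emph{realizable} in a graph if all its blocks induce connected subgraphs.

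\begin{definition}[Covering ranks]
Let \(q_n^\star\) be the least \(q\) for which some member of \(\mathcal M_K\) is realizable in \(H_q\). Let \(\bar q_n\) be the least \(q\) for which every member of \(\mathcal M_K\) is realizable in \(Q_q\).
\end{definition}

The minimum SSE over \(H_q\)-realizable \(K\)-partitions equals the unrestricted minimum exactly when \(q\ge q_n^\star\). Since \(q_n^\star\le\bar q_n\), we prove lower bounds for \(q_n^\star\) and upper bounds for \(\bar q_n\).

\section{Coverage under a locally bounded density}
\label{sec:bounded}

The following condition includes both the compactly supported model of \citet{raykov} and all Gaussian mixtures.

\begin{assumption}[Local density bounds]
\label{ass:local}
There is an open convex set \(\Omega\) with \(P(\Omega)=1\) such that \(f\) is bounded above and away from zero on each compact subset of \(\Omega\).
\end{assumption}

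\begin{theorem}[Necessity of a logarithmic rank]
\label{thm:log}
Under Assumption~\ref{ass:local}, there is \(a>0\) such that \(q_n^\star\ge a\log n\) w.h.p. If \(f\) is continuous on \(\Omega\), one can take \(a=a_d\), depending only on \(d\).
\end{theorem}

Appendix~\ref{app:log} constructs a local arrangement, straddling a bisector, in which every neighbour edge and every MST edge at one observation leads out of its cell.

Suppose now that \(P\) is supported on \(B(0,R_0)\), with \(0<\underline f\le f\le\overline f<\infty\) there. \citet[Section~4.2]{raykov} give \(a_0>0\) such that, w.h.p., \(B(\hat c_k,a_0)\subseteq C_k(\hat c)\cap B(0,R_0)\) for all fitted cells. With \(\theta_0=\{a_0/(2R_0+a_0)\}^d\), their sufficient rank is \(O_{d,K}([1+\overline f/(\underline f\theta_0)]\log n)\). Here and below, \(b_d\) is a constant depending only on \(d\).

\begin{corollary}[Exact order on compact support]
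\label{cor:compact}
In this model \(q_n^\star=\Theta(\log n)\) w.h.p. If \(f\) is continuous on the closed ball, then w.h.p.
\[
a_d\log n\le q_n^\star\le\bar q_n\le b_d\,\theta_0^{-1}\log n .
\]
\end{corollary}

The proof is in Appendix~\ref{app:easy}. For a truncated Gaussian mixture, the ratio \(\overline f/\underline f\) that has been removed grows exponentially in \(R_0^2\).

\section{Coverage for untruncated Gaussian mixtures}
\label{sec:gauss}

In this section \(P\) is a finite Gaussian mixture with positive weights and positive-definite covariances. The number of components may differ from \(K\). Let \(A_1,\ldots,A_m\) be the \emph{distinct} inverse covariance matrices. Write \(f=\sum_jf_j\), where \(f_j\) is the sum of the weighted components with inverse covariance \(A_j\). Let \(\alpha_-\) and \(\alpha_+\) be the least and greatest eigenvalues among all the \(A_j\), and let \(\kappa\) be the largest condition number of an individual \(A_j\).

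\begin{theorem}[Polylogarithmic coverage]
\label{thm:polylog}
For every such mixture and every \(K\ge2\), w.h.p.
\[
a_d\log n\le q_n^\star\le\bar q_n\le(\log n)^{(2d+3)\alpha_+/\alpha_-}.
\]
\end{theorem}

The proof in Appendix~\ref{app:easy} imposes no condition on the optimal centres. As \(H_q\) almost surely has fewer than \(n(q+1)\) edges, a fraction \((\log n)^{O(1)}/n\) of all pairs is enough for coverage.

\subsection{The exponent of the covering rank}

The outermost observations lie near \(\sqrt{2\log n}\,\mathcal E\), where
\(\mathcal E=\{u:\min_j u^{\mathsf T}A_ju=1\}\).
For \(u\in\mathcal E\) and a configuration \(c\) with distinct centres, the cells and covariance classes relevant in direction \(u\) are indexed by
\[
I(c,u)=\{k:\ip{c_k}{u}=\max_l\ip{c_l}{u}\},\qquad
J(u)=\{j:u^{\mathsf T}A_ju=1\}.
\]

\begin{definition}[Tail exponent]
\label{def:gamma}
A \emph{site} of \(c\) is a tuple \(s=(u,k,I,J)\) with \(u\in\mathcal E\), \(k\in I\subseteq I(c,u)\) and \(\emptyset\ne J\subseteq J(u)\). Its cone and dimension are
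\begin{align*}
\mathcal T_s&=\{w:\ip{c_l-c_k}{w}\le0\text{ for all }l\in I\},\\
D_s&=d-\dim\operatorname{span}\bigl(\{c_l-c_k:l\in I\}\cup\{A_ju:j\in J\}\bigr).
\end{align*}
A \emph{profile} at \(s\) is a function \(\psi(w)=\max_{j\in J}\{\beta_j-\ip{A_ju}{w}\}\), with real \(\beta_j\), such that \(-D_s\le\psi(0)\le0\). Set
\begin{align*}
G_\psi(w)&=\min\Bigl\{\max_{B(0,\|w\|)}\psi,\ \max_{B(w,\|w\|)}\psi\Bigr\},\\
V_s(\psi)&=\inf\{G_\psi(w):w\in\mathcal T_s,\ \psi(w)\ge0\},\\
\gamma(c)&=\sup_{s,\psi}V_s(\psi).
\end{align*}
Finally, let \(\gamma_-=\inf_{\mathfrak C}\gamma\) and \(\gamma_+=\sup_{\mathfrak C}\gamma\).
\end{definition}

To interpret the definition, measure displacements \(w\) from a remote observation in units of \(\log\log n/\sqrt{2\log n}\), the scale found by \citet{penrose}. The cell of that observation looks like \(\mathcal T_s\), and about \((\log n)^{\psi(w)}\) observations are expected near \(w\). There are about \((\log n)^{D_s}\) separate locations of this type, so some are occupied when \(\psi(0)>-D_s\). A partner in the same block can be found where \(w\in\mathcal T_s\) and \(\psi(w)\ge0\). The edge to it appears at rank about \((\log n)^{G_\psi(w)}\), the two balls corresponding to its two endpoints.

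Call a convex set \(C\) \emph{\(\theta\)-thick at} \(z\in C\) if \(C\cap B(z,1)\) contains a ball of radius \(\theta\). The upper and lower bounds use the following conditions, respectively.

\begin{assumption}[Thick fitted cells]
\label{ass:thick}
There is \(\theta\in(0,1]\) such that, for each \(M\), w.h.p. every cell of every fitted configuration is \(\theta\)-thick at all its points of norm at most \(M\sqrt{\log n}\).
\end{assumption}

\begin{assumption}[Transversality]
\label{ass:trans}
For all \(c\in\mathfrak C\), \(u\in\mathcal E\) and \(k\in I(c,u)\), the vectors \(c_l-c_k\), \(l\in I(c,u)\setminus\{k\}\), together with \(A_ju\), \(j\in J(u)\), are linearly independent.
\end{assumption}

\begin{lemma}[Sufficient conditions]
\label{lem:suff}
Assumption~\ref{ass:thick} holds in each of the following cases.
\begin{enumerate}
\item[(i)] In every \(c\in\mathfrak C\), each centre is a vertex of the convex hull of the centres or lies in its interior in \(\Rd\). This is automatic for \(K=2\).
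\item[(ii)] The set \(\mathfrak C\) is finite and \(\sqrt{\log n}\,\max_{\hat c}\dist(\hat c,\mathfrak C)\to0\) in probability.
\item[(iii)] Assumption~\ref{ass:trans} holds.
\end{enumerate}
If any \(\min\{K,d+1\}\) centres of each \(c\in\mathfrak C\) are affinely independent, then (i) holds. If in addition the components share one covariance, Assumption~\ref{ass:trans} holds.
\end{lemma}

Case (ii) permits collinear centres and asks for much less than the \(n^{-1/2}\) rate in the central limit theorem of \citet{pollard82}. Appendix~\ref{app:thick} proves the lemma.

\begin{theorem}[Sharp exponent for exact coverage]
\label{thm:main}
Let \(P\) be a Gaussian mixture as above, and let \(\eps>0\).
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:thick}, w.h.p.
\(\bar q_n\le b_d\,\theta^{-d}\log n+(\log n)^{\gamma_++\eps}\).
\item[(b)] Under Assumption~\ref{ass:trans}, w.h.p.
\(q_n^\star\ge(\log n)^{\gamma_--\eps}\).
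\end{enumerate}
In particular, suppose that Assumption~\ref{ass:trans} holds and \(\gamma_-=\gamma_+=\gamma\), as happens when the population optimum is unique up to relabelling. Then
\[
\frac{\log q_n^\star}{\log\log n}\longrightarrow\max\{1,\gamma\}
\quad\text{in probability},
\]
and the same limit holds for \(\bar q_n\).
\end{theorem}

Parts (a) and (b) are proved in Appendix~\ref{app:main}. The limit follows from them, Theorem~\ref{thm:log} and Lemma~\ref{lem:suff}(iii). Since the two ranks have the same limit, adding the MST does not change the exponent.

\subsection{Anisotropy and the logarithmic regime}

The exponent can be bounded in terms of
\[
\Gamma_d(\kappa)=(d-2)\Bigl(\frac{\kappa+1}{2\sqrt\kappa}-1\Bigr),
\]
and it has a closed form when one covariance class is involved.

\begin{proposition}[Evaluation of the exponent]
\label{prop:eval}
Let \(c\) have distinct centres.
\begin{enumerate}
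\item[(a)] We have \(0\le\gamma(c)\le\Gamma_d(\kappa)\).
\item[(b)] At a site with \(J=\{j\}\), \(\sup_\psi V_s(\psi)=D_s(\sec\vartheta_s-1)\), where \(\vartheta_s<\pi/2\) is the least angle between \(-A_ju\) and a nonzero vector of \(\mathcal T_s\).
\item[(c)] If \(K=2\) and all components have covariance \(\Sigma\), then
\begin{equation}
\gamma(c)=(d-2)\Bigl(\frac{\|\Sigma\nu\|}{\nu^{\mathsf T}\Sigma\nu}-1\Bigr),
\qquad \nu=\frac{c_2-c_1}{\|c_2-c_1\|}.
\label{eq:two}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{corollary}[Condition-number threshold]
\label{cor:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] If Assumption~\ref{ass:thick} holds and \(\Gamma_d(\kappa)<1\), then \(q_n^\star\) and \(\bar q_n\) are \(\Theta(\log n)\) w.h.p. The inequality holds whenever \(d=2\), and in every dimension for spherical components with arbitrary variances.
\item[(b)] For every \(d\ge3\), \(\kappa\ge1\) and \(\eps>0\), there is an equally weighted mixture of two Gaussians, with a common covariance of condition number \(\kappa\), such that for \(K=2\), w.h.p.
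\(q_n^\star\ge(\log n)^{\Gamma_d(\kappa)-\eps}\).
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:eval}. For \(d=3\), the threshold is \(\kappa=7+4\sqrt3\approx13.9\). Since \(\Gamma_3(100)=4.05\), two parallel Gaussian components with axis ratio ten can require more than \((\log n)^4\) neighbours.

\section{Discussion}
\label{sec:discussion}

Truncation can change the order of the covering rank. Each mixture in Corollary~\ref{cor:threshold}(b) has rank \(\Theta(\log n)\) once it is conditioned on a fixed ball, however large. Without conditioning, it can need a much higher power. The examples have widely separated components, so the failure is not caused by overlap. It is caused by remote observations near a boundary that is oblique to the covariance axes.

Some cases remain unresolved. Theorem~\ref{thm:main} does not determine factors of size \((\log n)^{o(1)}\), and so does not decide whether order \(\log n\) suffices when \(\gamma=1\). Without transversality our lower bound is only that of Theorem~\ref{thm:log}, and without thickness our upper bound is only that of Theorem~\ref{thm:polylog}. The limits involve \(\log\log n\) and should not be read as numerical advice for moderate samples. Finally, the results concern which partitions are feasible and make no claim about the time needed to optimize over them.

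\appendix

\section{Preliminary results}
\label{app:prelim}

\subsection{Fitted configurations}
\label{app:fitted}

We use the following facts about a distribution with a density and finite second moment (\citealp{pollard81}; \citealp[Section~4]{graf}, where uniqueness is not assumed). The set \(\mathfrak C\) is nonempty and compact. Each member has distinct centres, and each centre is the conditional mean of its cell, which has positive probability. Almost surely, the largest distance from a minimizer of \(\mathcal Q_n\) to \(\mathfrak C\) tends to zero.

Hence there are \(\Delta>0\) and a fixed ball \(B_0\) such that every member of \(\mathfrak C\), and w.h.p. every fitted configuration, has its centres in \(B_0\) and at least \(\Delta\) apart. We always work on this event. By compactness, a statement holds w.h.p. for all fitted configurations if, for each \(c\in\mathfrak C\), it holds w.h.p. for those in some fixed neighbourhood of \(c\).

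The block with mean \(\hat c_k\) consists exactly of the observations in \(C_k(\hat c)\). To see this, let \(x\) belong to that block, let \(l\ne k\), and write \(n_k,n_l\) for the block sizes. We claim \(\|x-\hat c_l\|>\|x-\hat c_k\|\). This is clear if \(x=\hat c_k\). Otherwise \(n_k\ge2\), and transferring \(x\) changes the SSE by \citep{hartigan}
\[
\frac{n_l}{n_l+1}\|x-\hat c_l\|^2-\frac{n_k}{n_k-1}\|x-\hat c_k\|^2 .
\]
Optimality makes this nonnegative, which proves the claim.

\subsection{Uniform ball counts}

\begin{lemma}[Ball counts in a region]
\label{lem:vc}
There is \(\xi_d\), depending only on \(d\), with the following property. If \(S=S_n\) are deterministic Borel sets with \(\mu=nP(S)\to\infty\), then w.h.p. every ball \(B\subseteq S\) satisfies
\[
\tfrac12nP(B)-\xi_d\log\mu\le N(B)\le2nP(B)+\xi_d\log\mu .
\]
\end{lemma}

\begin{proof}
Given \(N(S)=n'\), the observations in \(S\) are an independent sample from \(P'=P(\cdot\mid S)\). Let \(\widehat P\) be their empirical measure. Balls have VC dimension \(d+1\). By the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{bbl}, with probability at least \(1-2/n'\) all balls satisfy
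\[
P'(B)-\widehat P(B)\le2\sqrt{tP'(B)},\qquad
\widehat P(B)-P'(B)\le2\sqrt{t\widehat P(B)},
\]
where \(t=\{(d+1)\log(2n'+1)+\log(4n')\}/n'\). Now use \(2\sqrt{tp}\le p/4+4t\) and the fact that \(N(S)/\mu\to1\) in probability.
\end{proof}

Unless a region is named, we apply the lemma with \(S=\Rd\).

\subsection{Proof of Lemma~\ref{lem:suff}}
\label{app:thick}

Suppose a convex set \(C\) contains \(z\) and \(B(p,a)\), and let \(t\ge\|z-p\|+a\). Contracting the ball towards \(z\), as in Lemma~1 of \citet{raykov}, shows that
\begin{equation}
C\cap B(z,r)\text{ contains a ball of radius }ra/t\qquad(0<r\le t).
\label{eq:cone}
\end{equation}

For (i), fix \(c\in\mathfrak C\) and \(k\). If \(c_k\) is a vertex, some \(v\) of norm \(1/2\) has \(\ip{c_l-c_k}{v}<0\) for all \(l\ne k\). These inequalities persist for \(c'\) near \(c\) and for all vectors in \(B(v,\theta)\), for some \(\theta\in(0,1/2]\). By \eqref{eq:slack}, \(B(z+v,\theta)\subseteq C_k(c')\) whenever \(z\in C_k(c')\). If \(c_k\) is interior, then \(\max_l\ip{c_l'-c_k'}{v}\) is bounded below by a positive constant over unit vectors \(v\) and \(c'\) near \(c\). The cells \(C_k(c')\) are then uniformly bounded and contain \(B(c_k',\Delta/4)\), so \eqref{eq:cone} applies. A finite cover of \(\mathfrak C\) gives a common \(\theta\).

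For (ii), fix \(c\in\mathfrak C\). For \(0<t\le\Delta^2\), the set \(C^t=\{y:\sigma_{kl}(y;c)\ge t\text{ for all }l\ne k\}\) contains \(c_k\). The error bound of \citet{hoffman} gives \(H\), independent of \(z\) and \(t\), with
\[
\dist(z,C^t)\le H\max_{l\ne k}\{t-\sigma_{kl}(z;c)\}_+ .
\]
Fix \(t\) with \(Ht\le1/4\). If \(\hat c\) is within \(o(1/\sqrt{\log n})\) of \(c\), their slacks differ by \(o(1)\) on \(B(0,M\sqrt{\log n}+1)\). Each \(z\in C_k(\hat c)\) of norm at most \(M\sqrt{\log n}\) is therefore within \(1/2\) of some \(p\in C^t\). There is \(\theta\in(0,1/2]\), depending only on \(c\) and \(t\), such that \(B(p,\theta)\subseteq C^{t/2}\). This ball lies in \(C_k(\hat c)\) for large \(n\).

A centre \(c_k\) that is not interior to the hull has \(k\in I(c,u)\) for some \(u\in\mathcal E\). Under either Assumption~\ref{ass:trans} or the affine independence condition, the centres indexed by \(I(c,u)\) are affinely independent. They are thus the vertices of a face of the hull, and (i) holds. The last assertion follows because the differences of these centres are orthogonal to \(u\), whereas \(\ip{A_1u}{u}=1\).\qed

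\section{Proof of Theorem~\ref{thm:log}}
\label{app:log}

We plant many independent copies of an unlikely local arrangement, as in connectivity lower bounds \citep{xue,bbsw05}. The arrangement here must also exclude MST edges.

\subsection{An isolating arrangement}

The lune of \(x\) and \(y\) is the open set
\[
\mathrm{Lu}(x,y)=\{p:\max(\|p-x\|,\|p-y\|)<\|x-y\|\}.
\]
If it contains \(q\ge1\) observations, then \(xy\) is not an edge of \(Q_q\). Nor is it an MST edge, being the strictly longest side of a triangle \citep{toussaint}. The triangle inequality gives \(\mathrm{Lu}(x,y')\subseteq\mathrm{Lu}(x,y)\) for \(y'\) on the segment \([x,y]\).

Let \(U=B(0,1)\), let \(e\) be a unit vector, and call \(\ip{y}{e}\) the height of \(y\). Let \(Y\) consist of the points of \(\partial U\) of height at most \(0.9\). For \(p\in\partial U\) we have \(\|p-e/2\|^2=5/4-\ip{p}{e}\). Since \(d\ge2\), each \(y\in Y\) has arbitrarily close points of \(\partial U\) of greater height, and these belong to \(\mathrm{Lu}(e/2,y)\). That lune therefore contains a closed ball lying in \(B(0,2)\setminus U\). The containment persists when both endpoints are moved slightly.

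Compactness of \(Y\) gives a ball \(U_0\) about \(e/2\), of radius at most \(0.1\), and finitely many balls \(U_1,\ldots,U_g\subseteq B(0,2)\setminus U\), such that \(\mathrm{Lu}(x,y)\) contains one of \(U_1,\ldots,U_g\) whenever \(x\in U_0\) and \(y\in Y\). Passing to smaller balls inside them, we make these balls disjoint. All these choices depend only on \(d\).

Call a similar copy of this figure \emph{successful} if \(U\) contains exactly one observation \(x\), that observation lies in \(U_0\), and each of \(U_1,\ldots,U_g\) contains exactly \(q\) observations. Suppose a convex set \(C\) satisfies
\begin{equation}
U_0\subseteq C,\qquad\text{every point of }C\cap U\text{ has height at most }0.9.
\label{eq:placed}
\end{equation}
For any other observation \(y\in C\), the segment \([x,y]\) crosses \(\partial U\) at a point of \(Y\). Hence \(\mathrm{Lu}(x,y)\) contains \(q\) observations, and \(x\) has no \(H_q\)-neighbour in \(C\).

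\subsection{Placement along a fitted bisector}

Fix \(c\in\mathfrak C\), and let \(c_k,c_l\) be a closest pair of its centres. Their midpoint is strictly nearer to them than to any other centre. It lies in \(\Omega\), because the centres are conditional means. Choose a ball \(B^*\subseteq\Omega\) about the midpoint and a bounded neighbourhood \(\mathcal U\) of \(c\) with three properties. For every \(c'\in\mathcal U\), all points of \(B^*\) are nearer to \(c_k'\) and \(c_l'\) than to the other centres; \(c_k'\notin B^*\); and the bisector of \(c_k',c_l'\) meets the concentric ball of half the radius. Let \(f_-\) and \(f_+\) be positive lower and upper bounds for \(f\) on \(B^*\). If \(f\) is continuous, arrange that \(f_+=2f_-\).

Let \(q=\lfloor a\log n\rfloor\), and define \(\rho\) by \(nf_+\rho^d=q\). Take a \(\rho^2\)-net of \(\mathcal U\), with \(n^{O(1)}\) members. For each member \(c'\), place disjoint copies of the figure in \(B^*\), scaled by \(\rho\), with \(e\) in the direction of \(c_l'-c_k'\) and the bisector at height \(3/4\). There is room for order \(\rho^{-(d-1)}\) copies, hence at least \(n^{1/2-o(1)}\). If \(\hat c\in\mathcal U\) is within \(\rho^2\) of \(c'\), its bisector has height \(3/4+O(\rho)\) throughout each copy. Thus \(C_k(\hat c)\) satisfies \eqref{eq:placed} for large \(n\).

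Replace the sample temporarily by a Poisson process of intensity \(nf\). In each copy, the expected counts in \(U,U_0,\ldots,U_g\) lie between positive multiples of \(q\) that depend only on \(d\) and \(f_+/f_-\). A Poisson variable of mean \(\mu\) equals \(q\) with probability at least \(e^{-\mu}(\mu/q)^q\). The copies are therefore successful independently, each with probability at least \(e^{-bq}\), where \(b>0\) depends only on \(d\) and \(f_+/f_-\).

Take \(a=1/(4b)\). The probability that some net member has no successful copy is at most \(n^{O(1)}\exp(-n^{1/4-o(1)})\). Conditioning the process to have \(n\) points multiplies this by \(O(\sqrt n)\). So w.h.p., for every fitted \(\hat c\in\mathcal U\), block \(k\) contains an observation \(x\in B^*\) with no \(H_q\)-neighbour in that block. The block is not a singleton, since its mean \(\hat c_k\) differs from \(x\). It is therefore disconnected. A finite cover of \(\mathfrak C\) completes the proof.\qed

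\section{Connectivity in dense regions}
\label{app:dense}

Except in the proof of Corollary~\ref{cor:compact}, \(P\) is from now on a Gaussian mixture. Put
\[
L=\log n,\qquad\Lambda=\log L,\qquad R=\sqrt{2L},\qquad h=\Lambda/R .
\]
Define the \emph{level} \(\lambda\) and the class levels \(\lambda_j\) by
\begin{equation}
nf(x)=R^dL^{\lambda(x)},\qquad nf_j(x)=R^dL^{\lambda_j(x)}.
\label{eq:level}
\end{equation}
A set of diameter \(O(h)\) on which \(\lambda\le t\) thus has expected count at most \(L^{t+o(1)}\).

\subsection{Level estimates}

We have \(0\le\lambda-\max_j\lambda_j\le(\log m)/\Lambda\), and \(\nabla\lambda\) is a convex combination of the \(\nabla\lambda_j\). Also \(\nabla\log f_j(x)=-A_j(x-\mu)\), where \(\mu\) is a convex combination of component means, and \(\log f_j(x)=-x^{\mathsf T}A_jx/2+O(1+\|x\|)\). Uniformly in \(v\in\Rd\), therefore,
\begin{align}
h\nabla\lambda_j(Rv)&=-A_jv+O(1/R),\label{eq:grad}\\
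(h/R)\lambda_j(Rv)&=\tfrac12(1-v^{\mathsf T}A_jv)+O\{(1+\|v\|)/R\}.\label{eq:value}
\end{align}

\begin{lemma}[Geometry of levels]
\label{lem:levels}
Fix \(M>0\) and \(t\in\mathbb R\), and let \(R_1=2R/\sqrt{\alpha_-}\). The following hold for large \(n\).
\begin{enumerate}
\item[(a)] The set \(\{\lambda\ge-M\}\) lies in \(B(0,R_1)\). The functions \(\lambda,\lambda_j\) are \(O(1/h)\)-Lipschitz on \(B(0,2R_1)\), with a constant independent of \(M\). Uniformly on \(\{|\lambda|\le M\}\), \(\dist(x/R,\mathcal E)=o(1)\).
\item[(b)] We have \(nP\{\lambda\le t\}=O(L^{d+t})\). In particular, w.h.p. every observation has level at least \(-d-1\).
\item[(c)] The set \(\{\lambda\ge t\}\) contains \(B_0\) and is star-shaped about every \(p\in B_0\).
\item[(d)] Let \(|\lambda(x)|\le M\) and \(0\le r\le M\). Moving \(x\) a distance \(rh\) towards \(p\in B_0\) raises its level by at least \(\alpha_-r\|x\|/R-o(1)\). No move of length at most \(rh\) raises it by more than \(\alpha_+r\|x\|/R+o(1)\).
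\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:grad} and \eqref{eq:value}. For (b), the Gaussian tail bound gives \(nP\{\|x\|>R_1\}\le n^{-3+o(1)}\), and by \eqref{eq:level} the ball \(B(0,R_1)\) contributes \(O(R^{2d}L^t)\). Next,
\[
\ip{\nabla\log f(x)}{p-x}\ge\alpha_-\|x\|^2-O(1+\|x\|),\qquad
\|\nabla\log f(x)\|\le\alpha_+\|x\|+O(1).
\]
Integration gives (d). The first inequality also shows that \(f\) increases along a segment towards \(p\) until the segment enters a fixed ball containing \(B_0\). On that ball \(\lambda\to\infty\) uniformly, which proves (c).
\end{proof}

\subsection{A connected core}

The next proof chains balls of varying radius, a device used for cluster trees by \citet{kpotufe}. Thickness lets us keep the chain inside the cell.

\begin{lemma}[Core of a convex set]
\label{lem:core}
Fix \(\tau>0\), and let \(\theta=\theta_n\in(0,1]\) satisfy \(\theta^{-d}=o(L^{\tau/2})\). W.h.p. the following holds for every convex set \(C\) that meets \(B_0\) and is \(\theta\)-thick at each point of \(C_\tau=C\cap\{\lambda\ge\tau\}\). There is a set of observations in \(C\), called its core, such that:
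\begin{enumerate}
\item[(i)] the core contains all observations in \(C_\tau\) and has a member within \(o(1/R)\) of each point of \(C_\tau\);
\item[(ii)] the core is connected by edges of \(Q_q\) of length \(o(1/R)\), where \(q=b_d\theta^{-d}L\).
\end{enumerate}
The terms \(o(1/R)\) are deterministic and uniform in \(C\).
\end{lemma}

\begin{proof}
For \(\lambda(z)\ge\tau\), define \(\omega(z)\) and \(r(z)\) by
\[
\omega(z)=\min\{5\xi_dL,\ L^{\lambda(z)/2}\},\qquad
nf(z)\,v_d\{\theta r(z)\}^d=\omega(z).
\]
Then \(v_d\{Rr(z)\}^d\le\theta^{-d}L^{-\tau/2}\), so \(r(z)=o(1/R)\) uniformly. By Lemma~\ref{lem:levels}(a), \(f/f(z)\to1\) uniformly on \(B(z,9r(z))\).

For \(z\in C_\tau\), let \(X_z\) be the set of observations in \(C\cap B(z,r(z))\). By thickness and convexity, this region contains a ball of radius \(\theta r(z)\), whose expected count is at least \(\omega(z)/2\). If \(\omega(z)=5\xi_dL\), Lemma~\ref{lem:vc} shows that the ball is occupied. Otherwise the ball lies in \(S=\{\lambda\le4\}\). Here \(nP(S)=O(L^{d+4})\), and \(nP(S)\to\infty\) because \(S\) contains the ball of radius \(1/R\) about any point of level three. Lemma~\ref{lem:vc}, applied to \(S\), puts at least \(L^{\tau/2}/4-O(\Lambda)>0\) observations in our ball. Thus every \(X_z\) is nonempty, and their union satisfies (i).

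If \(z,z'\in C_\tau\) and \(\|z-z'\|\le r(z)\), then \(r(z')\le2r(z)\), so \(X_z\cup X_{z'}\subseteq B(z,3r(z))\). For \(x,y\) in this union,
\[
N\{B(x,\|x-y\|)\}\le N\{B(z,9r(z))\}\le4(9/\theta)^d\omega(z)+\xi_dL\le b_d\theta^{-d}L,
\]
with \(b_d=21\cdot9^d\xi_d\). The union is therefore a clique of \(Q_q\). Fix \(p\in C\cap B_0\). By Lemma~\ref{lem:levels}(c), the segment \([z,p]\) lies in \(C_\tau\), and \(r\) has a positive minimum on it. A finite chain of these cliques joins \(X_z\) to \(X_p\), proving (ii).
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:compact} and Theorem~\ref{thm:polylog}}
\label{app:easy}

The lower bounds in both statements come from Theorem~\ref{thm:log}.

In Corollary~\ref{cor:compact}, the general upper bound is Corollary~1 of \citet{raykov}. For continuous \(f\), let \(C=C_k(\hat c)\cap B(0,R_0)\) and \(\theta=\theta_0^{1/d}\). For \(z\in C\), define \(r(z)\) as above with \(\omega(z)=5\xi_dL\). Then \(r\to0\) uniformly, so uniform continuity gives \(f/f(z)\to1\) uniformly on \(B(z,9r(z))\cap B(0,R_0)\). By \eqref{eq:cone}, \(C\cap B(z,r(z))\) contains a ball of radius \(\theta r(z)\). The occupancy and clique estimates in Lemma~\ref{lem:core} now hold at every point of \(C\). Chaining along segments connects the whole block at rank \(b_d\theta_0^{-1}L\).

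For Theorem~\ref{thm:polylog}, each fitted cell contains \(B(\hat c_k,\Delta/2)\). By \eqref{eq:cone}, it is \(\theta_n\)-thick at its points in \(B(0,R_1)\), with \(\theta_n\) a constant multiple of \(1/R\). Lemma~\ref{lem:core} with \(\tau=d+1\) gives a core connected at rank \(O(L^{1+d/2})\).

Let \(x\) be an observation in the cell with \(-d-1\le\lambda(x)<d+1\). Move it towards \(\hat c_k\) by \(rh\), where
\[
r=\frac{\{d+2-\lambda(x)\}R}{\alpha_-\|x\|}=O(1).
\]
By Lemma~\ref{lem:levels}(d), we reach a point of the cell of level at least \(d+1\). There is a core observation \(y\) within \(o(h)\) of it. With \(\chi=\alpha_+/\alpha_-\ge1\), the level on \(B(x,\|x-y\|)\) is at most
\[
\lambda(x)+\chi\{d+2-\lambda(x)\}+o(1)\le(2d+3)\chi-d-1+o(1).
\]
By Lemma~\ref{lem:vc}, this ball holds fewer than \(L^{(2d+3)\chi}\) observations. At that rank the core is connected and every other member of the block is adjacent to it.\qed

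\section{Evaluation of the exponent}
\label{app:eval}

At any site, \(c_l-c_k\) is orthogonal to \(u\) for \(l\in I\), and \(\ip{A_ju}{u}=1\) for \(j\in J\). Hence, for real \(t\) and \(j\in J\),
\begin{equation}
\mathcal T_s-tu=\mathcal T_s,\qquad
\psi(w-tu)=\psi(w)+t,\qquad
\sqrt{\alpha_-}\le\|A_ju\|\le\sqrt{\alpha_+}.
\label{eq:shift}
\end{equation}
In particular, \(\psi\) is \(\sqrt{\alpha_+}\)-Lipschitz and \(G_\psi\) is \(2\sqrt{\alpha_+}\)-Lipschitz. Call \(w\) \emph{admissible} if \(w\in\mathcal T_s\) and \(\psi(w)\ge0\).

\subsection{Proof of Proposition~\ref{prop:eval}}

For (a), \(G_\psi(w)\ge\psi(w)\) gives \(V_s(\psi)\ge0\). If \(I=\{k\}\), then \(\mathcal T_s=\Rd\), and a point of \(\{\psi\ge0\}\) nearest to the origin gives \(V_s(\psi)=0\). Otherwise \(D_s\le d-2\), because \(c_l-c_k\) and \(A_ju\) are linearly independent for \(l\in I\setminus\{k\}\). The vector \(w=\psi(0)u\) is admissible by \eqref{eq:shift}, so
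\[
V_s(\psi)\le\max_{B(0,\|w\|)}\psi\le|\psi(0)|\Bigl(\max_{j\in J}\|u\|\|A_ju\|-1\Bigr).
\]
If \(\alpha\le\alpha'\) are the extreme eigenvalues of \(A_j\), then \((A_j-\alpha)(A_j-\alpha')\) is negative semidefinite. This gives the Kantorovich inequality
\[
2\sqrt{\alpha\alpha'}\,\|u\|\|A_ju\|\le\|A_ju\|^2+\alpha\alpha'\|u\|^2\le\alpha+\alpha',
\]
and (a) follows.

For (b), write \(\psi(0)=-t\) and \(g=\|A_ju\|\). The angle \(\vartheta_s\) is less than \(\pi/2\) since \(-u\in\mathcal T_s\). For admissible \(w\), the two maxima defining \(G_\psi(w)\) are \(g\|w\|-t\) and \(g\|w\|+\psi(w)\), and the first is the smaller. The least admissible norm is \(t/(g\cos\vartheta_s)\). Thus \(V_s(\psi)=t(\sec\vartheta_s-1)\), which is largest at \(t=D_s\).

For (c), only sites with \(I=\{1,2\}\) contribute. They have \(u\perp\nu\) and \(D_s=d-2\), and their cone can be either half-space bounded by \(\nu^\perp\). The unit vector \(p=\Sigma^{-1}u/\|\Sigma^{-1}u\|\) ranges over all unit vectors orthogonal to \(\Sigma\nu\). The larger of the two angles satisfies \(\sin\vartheta_s=|\ip{p}{\nu}|\). The maximum over \(p\) is the sine of the angle between \(\nu\) and \(\Sigma\nu\). Hence the largest secant is \(\|\Sigma\nu\|/\nu^{\mathsf T}\Sigma\nu\).\qed

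\medskip
We record one consequence. By \eqref{eq:shift}, each admissible \(w\) has \(G_\psi(w)\ge\sqrt{\alpha_-}\|w\|-d\). The infimum \(V_s(\psi)\) is therefore attained, at a vector with
\begin{equation}
\|w\|\le W:=\{d+\Gamma_d(\kappa)\}/\sqrt{\alpha_-}.
\label{eq:W}
\end{equation}

\subsection{Proof of Corollary~\ref{cor:threshold}}

Part (a) combines Theorem~\ref{thm:log}, Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:eval}(a).

For (b), take \(\Sigma=\operatorname{diag}(\kappa,1,\ldots,1)\) and \(e=(1,\sqrt\kappa,0,\ldots,0)/\sqrt{1+\kappa}\). Then \(\|\Sigma e\|/e^{\mathsf T}\Sigma e=(\kappa+1)/(2\sqrt\kappa)\). Let \(P\) give equal weights to Gaussians with covariance \(\Sigma\) and means \(\pm te\). The centres \(\pm te\) have risk at most \(\operatorname{tr}\Sigma\), so any optimum has risk at most \(2\operatorname{tr}\Sigma\) under each component. By Minkowski's inequality, each mean is within \((1+\sqrt2)\sqrt{\operatorname{tr}\Sigma}\) of a centre of that optimum.

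As \(t\to\infty\), the normal \(\nu\) therefore approaches \(\pm e\), uniformly over \(\mathfrak C\). Formula \eqref{eq:two} gives \(\gamma_-\to\Gamma_d(\kappa)\). Fix \(t\) with \(\gamma_->\Gamma_d(\kappa)-\eps/2\). Assumption~\ref{ass:trans} holds by Lemma~\ref{lem:suff}, and Theorem~\ref{thm:main}(b) applies.\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{Observations near fitted faces}

The following lemma shows that observations near a fitted face are, to first order in the level, no more remote than those near a fixed face. Its exchange argument is related to isolation arguments in discrete optimization \citep{beier} and to the study of singular sets of convex functions \citep{alberti}.

\begin{lemma}[Exchange bound]
\label{lem:exchange}
Let \(s=(u,k,I,J)\) be a site of \(c\in\mathfrak C\), and fix \(M,\eps>0\). For every sufficiently small \(\eta>0\), w.h.p. there is no pair consisting of an observation \(x\) and a minimizer \(\hat c\) of \(\mathcal Q_n\) such that
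\begin{equation}
\begin{gathered}
\dist(\hat c,c)\le\eta,\qquad\|x/R-u\|\le\eta,\qquad x\in C_k(\hat c),\qquad\lambda(x)\le-D_s-\eps,\\
\sigma_{kl}(x;\hat c)\le Mh\quad(l\in I),\qquad|\lambda_j(x)|\le M\quad(j\in J).
\end{gathered}
\label{eq:bad}
\end{equation}
\end{lemma}

\begin{proof}
Condition on \(x_1,\ldots,x_{n-1}\), and put \(F(c')=\sum_{i<n}\min_l\|x_i-c_l'\|^2\). Let \(S\) be the set of positions \(x\) for which \eqref{eq:bad} holds with some minimizer \(\hat c\) of \(F(c')+\min_l\|x-c_l'\|^2\). It is the projection of a compact set, hence compact.

Take \(x,x'\in S\), with corresponding minimizers \(\hat c,\hat c'\). For any \(l,l'\in I\), optimality and the slack bounds give
\begin{align*}
F(\hat c)+\|x-\hat c_l\|^2&\le F(\hat c')+\|x-\hat c'_{l'}\|^2+Mh,\\
F(\hat c')+\|x'-\hat c'_{l'}\|^2&\le F(\hat c)+\|x'-\hat c_l\|^2+Mh .
\end{align*}
On adding them, \(F\) cancels and we obtain \(\ip{\hat c'_{l'}-\hat c_l}{x-x'}\le Mh\). Using the index pairs \((k,l)\) and \((l,k)\) yields
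\[
|\ip{c_l-c_k}{x-x'}|\le Mh+2\eta\|x-x'\|\qquad(l\in I).
\]
Integrating \eqref{eq:grad} along \([x,x']\) gives, for large \(n\),
\[
|\ip{A_ju}{x-x'}|\le2Mh+2\alpha_+\eta\|x-x'\|\qquad(j\in J).
\]
Let \(E\) be the span in the definition of \(D_s\), and let \(\Pi\) be the orthogonal projection onto it. There is \(b\), depending only on \(P\), \(c\) and the site, such that
\[
\|\Pi(x-x')\|\le b(Mh+\eta\|x-x'\|).
\]
Suppose \(b\eta\le1/2\). Then every section of \(S\) parallel to \(E\) has diameter at most \(2bMh\). Since \(S\subseteq B(Ru,\eta R)\), Fubini's theorem bounds its volume by \(O(h^{d-D_s}R^{D_s})\). By \eqref{eq:level},
\[
nP(S)=O\bigl(R^dL^{-D_s-\eps}h^{d-D_s}R^{D_s}\bigr)=O(\Lambda^dL^{-\eps}),
\]
uniformly in the conditioning. By exchangeability, the same bound holds for the expected number of observations satisfying \eqref{eq:bad}.
\end{proof}

\subsection{The upper bound}

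Take \(W\) from \eqref{eq:W}. By Lemma~\ref{lem:levels}(a) and \eqref{eq:slack}, we can fix \(M\ge1\) with two properties for large \(n\).
\begin{enumerate}
\item[(M1)] If \(-d-1\le\lambda(x)\le1\) and \(\|w\|\le2W+2\), then \(\max_j\lambda_j(x+hw)\) is attained at some \(j\) with \(\lambda_j(x)\ge-M\).
\item[(M2)] A move of length at most \((W+1)h\) changes each fitted slack by less than \(Mh\).
\end{enumerate}
Let \(\eps>0\) be small. Implied constants in this subsection depend only on \(P\), \(K\) and \(\theta\). By Assumption~\ref{ass:thick} and Lemma~\ref{lem:core} with \(\tau=\eps\), each fitted cell has a core connected at rank \(b_d\theta^{-d}L\). It remains to attach each observation \(x\in C_k(\hat c)\) with \(-d-1\le\lambda(x)<\eps\).

\medskip\noindent\emph{Assigning a site.}
For such an observation, put
\[
I=\{l:\sigma_{kl}(x;\hat c)\le Mh\},\qquad J=\{j:\lambda_j(x)\ge-M\}.
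\]
Then \(k\in I\), and \(J\ne\emptyset\) by (M1). Consider \((c,u)\in\mathfrak C\times\mathcal E\), and suppose \((\hat c,x/R)\) is sufficiently close to it. If \(l\notin I(c,u)\) and \(l'\in I(c,u)\), then \(\sigma_{kl}(x;\hat c)\ge\sigma_{l'l}(x;\hat c)\), which is at least a positive multiple of \(R\). If \(j\notin J(u)\), then \(\lambda_j(x)\to-\infty\) by \eqref{eq:value}. Hence \(I\subseteq I(c,u)\) and \(J\subseteq J(u)\) for large \(n\).

For each \((c,u)\), choose a radius \(\eta\le\eps^2\) small enough for these inclusions, and for Lemma~\ref{lem:exchange} at the finitely many sites of \(c\) with direction \(u\). Cover \(\mathfrak C\times\mathcal E\) by finitely many of the open neighbourhoods of radius \(\eta/2\). By Appendix~\ref{app:fitted} and Lemma~\ref{lem:levels}(a), w.h.p. every pair \((\hat c,x/R)\) under consideration is within \(\eta\) of one of the selected pairs \((c,u)\). Then \(s=(u,k,I,J)\) is a site of \(c\), and Lemma~\ref{lem:exchange} gives \(\lambda(x)>-D_s-\eps\).

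The function \(w\mapsto\max_{j\in J}\{\lambda_j(x)-\ip{A_ju}{w}\}\) thus differs from a profile \(\psi\) at \(s\) by a constant of size at most \(2\eps\). By (M1) and \eqref{eq:grad},
\begin{equation}
|\lambda(x+hw)-\psi(w)|\le3\eps\qquad(\|w\|\le2W+2).
\label{eq:approx-up}
\end{equation}

\medskip\noindent\emph{Finding a partner in the core.}
Let \(w\) attain \(V_s(\psi)\), so that \(\|w\|\le W\) and \(G_\psi(w)\le\gamma_+\). Thickness at \(x\) gives \(v\) with \(\|v\|\le1\) and \(B(x+v,\theta)\subseteq C_k(\hat c)\). For \(l\in I\setminus\{k\}\), we have \(\sigma_{kl}(x+v;\hat c)\ge2\theta\Delta\) and \(\sigma_{kl}(x;\hat c)=o(1)\). Hence \(\ip{\hat c_l-\hat c_k}{v}\le-\theta\Delta/2\). Set
\[
w'=w-(\sqrt{\alpha_+}+4)\eps u+\eps v,\qquad z=x+hw'.
\]
By \eqref{eq:shift}, \(w'-\eps v\in\mathcal T_s\). Since \(\eta\le\eps^2\),
\[
\ip{\hat c_l-\hat c_k}{w'}\le O(\eps^2)-\eps\theta\Delta/2<0\qquad(l\in I\setminus\{k\}).
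\]
These slacks therefore increase from \(x\) to \(z\), and those with \(l\notin I\) stay positive by (M2). So \(z\in C_k(\hat c)\). Moreover \(\psi(w')\ge4\eps\) by \eqref{eq:shift}, and \eqref{eq:approx-up} gives \(\lambda(z)\ge\eps\).

The core thus contains an observation \(y=x+hw''\) with \(\|w''-w\|=O(\eps)\), and \(G_\psi(w'')\le\gamma_++O(\eps)\). By \eqref{eq:approx-up}, the level is at most \(\gamma_++O(\eps)\) throughout one of the balls \(B(x,\|x-y\|)\) and \(B(y,\|x-y\|)\). By Lemma~\ref{lem:vc}, that ball holds at most \(L^{\gamma_++O(\eps)}+\xi_dL\) observations. At this rank, either \(x=y\) or \(xy\) is an edge. Since \(b_d\ge\xi_d\) and \(\eps\) is arbitrarily small, part (a) follows.\qed

\subsection{The lower bound}

By Theorem~\ref{thm:log}, we may assume \(\gamma_->1\). Fix \(1<\tau<\tau'<\gamma_-\) and let \(q=\lfloor L^\tau\rfloor\). We show that \(q_n^\star>q\) w.h.p. The first step is a criterion that excludes both kinds of scaffold edge.

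\begin{lemma}[Absent edges]
\label{lem:absent}
W.h.p. the following holds for all observations \(x,y\) with \(\lambda(x)\le0\). If each of \(B(x,\|x-y\|)\) and \(B(y,\|x-y\|)\) contains a point of level at least \(\tau'\), then \(xy\) is not an edge of \(H_q\).
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:levels}(a,b), \(\|x-y\|\) is at least a constant multiple of \(h\), which is much larger than \(1/R\). Each of the two balls therefore has in its interior a ball of radius \(1/R\) lying within \(3/R\) of a point of level at least \(\tau'\). On these smaller balls \(\lambda\ge\tau'-O(1/\Lambda)\), so their expected counts are at least a constant multiple of \(L^{\tau'}\). By Lemma~\ref{lem:vc}, each contains more than \(q+1\) observations. Thus \(xy\) is not an edge of \(Q_q\).

Choose observations \(x'\) and \(y'\) in the respective smaller balls. Both have level at least one. Lemma~\ref{lem:core}, applied to \(C=\Rd\) with thickness one and level threshold one, joins them by steps of length \(o(1/R)\). Adding \(xx'\) and \(y'y\) gives a walk from \(x\) to \(y\) whose steps are all strictly shorter than \(\|x-y\|\). By the cycle property, \(xy\) is not an MST edge.
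\end{proof}

Fix \(c\in\mathfrak C\). By Appendix~\ref{app:fitted}, it suffices to treat the fitted configurations in some neighbourhood of \(c\). Choose a site \(s=(u,k,I,J)\) and a profile \(\psi\), with intercepts \(\beta_j\), such that \(V_s(\psi)>\tau'\). Then \(\psi(0)<0\), since otherwise \(w=0\) gives \(V_s(\psi)=0\). By \eqref{eq:shift}, adding a small constant \(t>0\) to \(\psi\) reduces \(V_s(\psi)\) by at most \(O(t)\). We may therefore assume
\[
-D_s<\psi(0)<0 .
\]
By Lemma~\ref{lem:levels}(b,d), there is \(M\ge2\) such that w.h.p. every observation lies within \((M-1)h\) of a point of level at least \(\tau'\). We next take \(\eps\) small, then \(\eta\le\eps^2\) small, and finally \(n\) large. Constants in \(O(\eps)\) may depend on \(P\), \(c\), \(s\), \(\psi\) and \(M\).

\medskip\noindent\emph{Locations with the prescribed profile.}
For \(c'\) within \(\eta\) of \(c\), define \(\Phi_{n,c'}:\Rd\to\Rd\) as follows. Its first coordinates at \(v\) are
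\[
\frac{\sigma_{kl}(Rv;c')}{2R}\quad(l\in I(c,u)\setminus\{k\}),\qquad
\frac hR\lambda_j(Rv)\quad(j\in J(u)).
\]
As \(n\to\infty\) and \(c'\to c\), formulas \eqref{eq:slack}, \eqref{eq:grad} and \eqref{eq:value} show that these converge in \(C^1\), near \(u\), to \(\ip{c_k-c_l}{v}\) and \((1-v^{\mathsf T}A_jv)/2\). The limits vanish at \(u\), and their gradients there are independent by Assumption~\ref{ass:trans}. Complete the list with fixed linear functions of \(v-u\), chosen so that the limiting map has an invertible derivative \(Z\) at \(u\).

With our order of choices, \(Z^{-1}\Phi_{n,c'}-\mathrm{id}\) is \(1/2\)-Lipschitz on \(B(u,\eps^2)\), and \(\|Z^{-1}\Phi_{n,c'}(u)\|\le\eps^2/4\). If \(\|Z^{-1}\zeta\|\le\eps^2/4\), then \(v\mapsto v-Z^{-1}\{\Phi_{n,c'}(v)-\zeta\}\) is a contraction of that ball into itself. The image of the ball under \(\Phi_{n,c'}\) therefore contains a cube \([-\delta,\delta]^d\), with \(\delta>0\) independent of \(n\) and \(c'\).

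Select points of this cube in the following way. Set the coordinates for \(l\in I\setminus\{k\}\) to \(\eps h/(2R)\), and those for \(j\in J\) to \(\beta_jh/R\). Exactly \(D_s\) coordinates remain. Let each run over a grid of spacing \(\Lambda h/R\), in \([-\delta,-\delta/2]\) for a level coordinate and in \([\delta/2,\delta]\) otherwise. For each selected point take a preimage \(v\in B(u,\eps^2)\), and call \(z=Rv\) an \emph{anchor} for \(c'\).

There are \(L^{D_s-o(1)}\) anchors. The maps are uniformly Lipschitz, so distinct anchors for \(c'\) are at least a constant multiple of \(\Lambda h\) apart, and the balls \(B(z,Mh)\) are disjoint. At an anchor, \(\sigma_{kl}(z;c')=\eps h\) for \(l\in I\setminus\{k\}\), and \(\lambda_j(z)=\beta_j\) for \(j\in J\). The slacks with \(l\notin I\) are at least a positive multiple of \(R\), and the levels with \(j\notin J\) tend to \(-\infty\). For indices in \(I(c,u)\) or \(J(u)\) this follows from the choice of grid, and for the others from \(\|v-u\|\le\eps^2\). By \eqref{eq:grad},
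\begin{equation}
|\lambda(z+hw)-\psi(w)|\le\eps\qquad(\|w\|\le3M).
\label{eq:approx-low}
\end{equation}

\medskip\noindent\emph{Some anchor is occupied.}
Let \(Y_z=B(z,Mh)\cap\{\lambda\le-\eps\}\). Its expected count is at most \(L^{-\eps+o(1)}\). Since \(\psi(0)<0\), it contains \(B(z,\eps^2h)\), whose expected count is at least \(L^{\psi(0)-2\eps}\). Call \(z\) \emph{successful} if \(Y_z\) contains exactly one observation and that observation lies in \(B(z,\eps^2h)\).

For a Poisson process of intensity \(nf\), the anchors for \(c'\) are successful independently, each with probability at least \(L^{\psi(0)-2\eps}/2\). All fail with probability at most \(\exp(-L^{D_s+\psi(0)-3\eps})\), and the exponent of \(L\) is positive for small \(\eps\). Take an \(L^{-2}\)-net of the \(\eta\)-neighbourhood of \(c\), with \(L^{O(1)}\) members. By a union bound, w.h.p. every member has a successful anchor.

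This event depends only on the points in \(S=\{\lambda\le0\}\). The total variation distance between the binomial law with parameters \(n,p\) and the Poisson law of mean \(np\) is at most \(p\) \citep{barbour}. The restrictions to \(S\) of the sample and of the Poisson process can thus be coupled to agree with probability at least \(1-P(S)\). This tends to one by Lemma~\ref{lem:levels}(b), so the conclusion also holds for the sample.

\medskip\noindent\emph{The occupant is isolated in its block.}
Let \(\hat c\) be a fitted configuration within \(\eta\) of \(c\). Choose a net member \(c'\) within \(L^{-2}\) of it, a successful anchor \(z\) for \(c'\), and the observation \(x\in B(z,\eps^2h)\). At \(z\), the slacks of \(\hat c\) and \(c'\) differ by \(O(R/L^2)=o(h)\). Therefore
\begin{equation}
\sigma_{kl}(z;\hat c)=(\eps+o(1))h\qquad(l\in I\setminus\{k\}),
\label{eq:anchor-slack}
\end{equation}
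and \(x\in C_k(\hat c)\). Also \(\lambda(x)\le0\). Let \(y\) be any other observation in this cell. We verify the hypothesis of Lemma~\ref{lem:absent}.

If \(y\notin B(z,Mh)\), then \(\|x-y\|\ge(M-1)h\), and the hypothesis holds by the choice of \(M\). Otherwise write \(y=z+hw\), with \(\|w\|\le M\). Since \(y\notin Y_z\), \eqref{eq:approx-low} gives \(\psi(w)\ge-2\eps\). Since \(y\in C_k(\hat c)\), \eqref{eq:anchor-slack} and \(\eta\le\eps^2\) give \(\ip{c_l-c_k}{w}\le\eps\) for \(l\in I\). By linear independence, there is a fixed vector \(p\) with \(\ip{c_l-c_k}{p}=-1\) for all \(l\in I\setminus\{k\}\). By \eqref{eq:shift}, the vector
\[
w'=w+\eps p-(2+\sqrt{\alpha_+}\|p\|)\eps u
\]
is admissible. Consequently \(G_\psi(w)\ge V_s(\psi)-O(\eps)\). As \(\|x-z\|\le\eps^2h\), \eqref{eq:approx-low} shows that each of \(B(x,\|x-y\|)\) and \(B(y,\|x-y\|)\) contains a point of level at least \(V_s(\psi)-O(\eps)>\tau'\).

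Lemma~\ref{lem:absent} now shows that \(x\) has no \(H_q\)-neighbour in its block. The block has other members, because its mean lies in \(B_0\) and \(x\) does not. It is therefore disconnected. A finite cover of \(\mathfrak C\) gives \(q_n^\star>\lfloor L^\tau\rfloor\) w.h.p. Since \(\tau\) can be taken arbitrarily close to \(\gamma_-\), part (b) follows.\qed

\begin{thebibliography}{99}

\bibitem[Alberti et~al.(1992)]{alberti}
G.~Alberti, L.~Ambrosio and P.~Cannarsa. On the singularities of convex functions. \emph{Manuscripta Mathematica}, 76:421--435, 1992.

\bibitem[Bai et~al.(2026)]{bai}
T.~Bai, F.~Fomin and X.~Xu. Exact Euclidean \(k\)-means: faster in the plane, hard beyond it. arXiv:2612.26377, 2026.

\bibitem[Balister et~al.(2005)]{bbsw05}
P.~Balister, B.~Bollob\'as, A.~Sarkar and M.~Walters. Connectivity of random \(k\)-nearest-neighbour graphs. \emph{Advances in Applied Probability}, 37:1--24, 2005.

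\bibitem[Balister et~al.(2009)]{bbsw09}
P.~Balister, B.~Bollob\'as, A.~Sarkar and M.~Walters. A critical constant for the \(k\)-nearest-neighbour model. \emph{Advances in Applied Probability}, 41:1--12, 2009.

\bibitem[Barbour and Hall(1984)]{barbour}
A.~D. Barbour and P.~Hall. On the rate of Poisson convergence. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 95:473--480, 1984.

\bibitem[Beier and V\"ocking(2006)]{beier}
R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing}, 35:855--881, 2006.

\bibitem[Boucheron et~al.(2005)]{bbl}
S.~Boucheron, O.~Bousquet and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[Chaudhuri et~al.(2014)]{chaudhuri}
K.~Chaudhuri, S.~Dasgupta, S.~Kpotufe and U.~von Luxburg. Consistent procedures for cluster tree estimation and pruning. \emph{IEEE Transactions on Information Theory}, 60:7900--7912, 2014.

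\bibitem[Graf and Luschgy(2000)]{graf}
S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730. Springer, 2000.

\bibitem[Hartigan(1975)]{hartigan}
J.~A. Hartigan. \emph{Clustering Algorithms}. Wiley, 1975.

\bibitem[Hoffman(1952)]{hoffman}
A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem[Hsing and Rootz\'en(2005)]{hsing}
T.~Hsing and H.~Rootz\'en. Extremes on trees. \emph{Annals of Probability}, 33:413--444, 2005.

\bibitem[Inaba et~al.(1994)]{inaba}
M.~Inaba, N.~Katoh and H.~Imai. Applications of weighted Voronoi diagrams and randomization to variance-based \(k\)-clustering. In \emph{Proceedings of the Tenth Annual Symposium on Computational Geometry}, 332--339, 1994.

\bibitem[Kpotufe and von Luxburg(2011)]{kpotufe}
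S.~Kpotufe and U.~von Luxburg. Pruning nearest neighbor cluster trees. In \emph{Proceedings of the 28th International Conference on Machine Learning}, 2011.

\bibitem[Mahajan et~al.(2012)]{mahajan}
M.~Mahajan, P.~Nimbhorkar and K.~Varadarajan. The planar \(k\)-means problem is NP-hard. \emph{Theoretical Computer Science}, 442:13--21, 2012.

\bibitem[Maier et~al.(2009)]{maier}
M.~Maier, M.~Hein and U.~von Luxburg. Optimal construction of \(k\)-nearest-neighbor graphs for identifying noisy clusters. \emph{Theoretical Computer Science}, 410:1749--1764, 2009.

\bibitem[Penrose(1998)]{penrose}
M.~D. Penrose. Extremes for the minimal spanning tree on normally distributed points. \emph{Advances in Applied Probability}, 30:628--639, 1998.

\bibitem[Penrose and Yang(2023)]{penroseyang}
M.~D. Penrose and X.~Yang. Largest nearest-neighbour link and connectivity threshold in a polytopal random sample. arXiv:2301.02506, 2023.

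\bibitem[Pollard(1981)]{pollard81}
D.~Pollard. Strong consistency of \(k\)-means clustering. \emph{Annals of Statistics}, 9:135--140, 1981.

\bibitem[Pollard(1982)]{pollard82}
D.~Pollard. A central limit theorem for \(k\)-means clustering. \emph{Annals of Probability}, 10:919--926, 1982.

\bibitem[Raykov and Little(2026)]{raykov}
Y.~P. Raykov and M.~A. Little. Scaffold-constrained subset dynamic programming for exact SSE clustering. arXiv:2609.30477, 2026.

\bibitem[Toussaint(1980)]{toussaint}
G.~T. Toussaint. The relative neighbourhood graph of a finite planar set. \emph{Pattern Recognition}, 12:261--268, 1980.

\bibitem[Xue and Kumar(2004)]{xue}
F.~Xue and P.~R. Kumar. The number of neighbors needed for connectivity of wireless networks. \emph{Wireless Networks}, 10:169--181, 2004.

\end{thebibliography}
\end{document}
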